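\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,indentfirst}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\MV}{\mathrm{MVPF}}
\newcommand{\Et}{\widetilde E}
\newcommand{\one}{\mathbf 1}

\title{\Large Bounding the Welfare Ranking of Reminders and Nudges in Social Assistance Takeup: The Role of Tenure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Ahn (2025) estimate that reminding households that have just left WIC has a higher marginal value of public funds (MVPF) than nudging participants to stay. We study how far this ranking extends. Consider small rollouts, time-invariant household types, no hassle or messaging costs, and a nudge that adds $\delta\le 1/4$ to the continuation probability. The nudge's MVPF is at most $1/(4\delta)$ times that of a fully effective exit reminder. Over long horizons this bound is sharp, even with normal shocks. Among all reminder rules using $2\le L\le 1/(2\delta)$ months of records, we find the best long-run guarantee in closed form, and a rule that targets tenure attains it. Guaranteeing that reminders win takes about $1/\delta$ months of records. For full-scale policies in the semiparametric model with bounded covariates, no finite panel length ensures that the ranking is identified. We construct observationally equivalent models in which a partially effective reminder has a fixed MVPF while the nudge's MVPF takes every real value.
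\end{abstract}

\section{Introduction}

When is a reminder a better use of public funds than a nudge? \citet{WA} study this question with a model in which a household must be attentive before it can choose to participate, and participation today secures attention tomorrow. They compare attention-boosting messages (ABM), sent to households that have just exited, with choice-nudging messages (CNM), sent to participants. In their Gaussian specification for the WIC nutrition program, the marginal value of public funds (MVPF) is about 9 for ABM and between 6.2 and 7.8 for CNM. They attribute the gap to selection on willingness to pay (WTP).

Selection in this model works at two levels.
\begin{itemize}
\item[] \textit{Within a household}, a reminder adds only months that the household wants, while a nudge also adds months that it would have declined. This is the force that Wang and Ahn describe, and it favors ABM.
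\item[] \textit{Across households}, a reminder triggered by exit goes mostly to those who exit often. These households have persistently low WTP, which can favor CNM.
\end{itemize}

This paper measures how strong the second force can be and how much of it better targeting can remove. We start with small rollouts in a model with time-invariant household types and no hassle or messaging costs. The distributions of types and taste shocks are essentially unrestricted. Reminders secure attention, and CNM adds $\delta\le1/4$ to the continuation probability. We show that the MVPF of CNM is at most $1/(4\delta)$ times that of ABM, and that long horizons make this constant sharp. For a nudge of one percentage point it equals 25.

An agency could do better by using participation records to choose whom to remind. With $2\le L\le1/(2\delta)$ months of records, the smallest worst-case long-run ratio that any rule can achieve is exactly
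\begin{equation}\label{eq:g}
g_L=\frac{(L-1)^{L-1}}{L^{L}\,\delta\,(1-\delta)^{L-2}}.
\end{equation}
It is attained by reminding only those who exit after at least $L-1$ consecutive months of participation. This rule needs no knowledge of the population, while the matching lower bound holds even for an agency that knows the population. With $L\ge1/\delta$ the rule never loses to CNM in the long run. With $L\le1/\delta-4/\sqrt\delta$ there is a population in which every rule loses. At one percentage point, five years of records are too few.

We then ask whether data can reveal which message is better. Wang and Ahn show that four periods can identify the coefficients of their full model without parametric distributions. This cannot be extended to the welfare ranking. For every finite panel length of at least three periods and every bounded covariate distribution, we construct models satisfying their assumptions that generate the same data, including data from full-scale trials of both messages. ABM, with an attention floor below one, has the same MVPF in all of them. The MVPF of CNM ranges over the real line.

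None of these results disputes the numbers that Wang and Ahn compute at their estimates. They show which parts of the comparison follow from the structure of the model and which depend on the fitted distributions.

Section~\ref{sec:prelim} sets up the model and gives two examples. Section~\ref{sec:policy} derives the bounds and treats other nudges and sign-up costs. Section~\ref{sec:full} presents the identification result, and Section~\ref{sec:concl} concludes. Longer proofs are in the appendix.

\subsection{Related literature}

The closest work is \citet{WA}, from which we take the model, the two messages and the welfare accounting. The MVPF criterion follows \citet{HS}. We know of no earlier bound on this ranking. Our results also relate to three literatures.

First, the welfare effect of a takeup intervention depends on whom it moves \citep{FN,ACMT}. \citet{Unrath} documents selective exit from food assistance at reporting deadlines, and \citet{AKS} and \citet{Zhou} use covariates to target renewal reminders. We study targeting on the participation history and obtain a guarantee that holds across populations.

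Second, it is classical that long spells select individuals with low exit rates \citep{Salant,Heckman}. The tenure rule uses this idea. Our contribution is its exact guarantee and the proof that no other rule improves on it.

Third, WTP depends on choice probabilities at prices that may never be observed \citep{Bhat,KV}, and short panels often fail to determine the distribution of heterogeneity \citep{HT,CFHN}. Section~\ref{sec:full} builds on both observations. The added difficulty is that the random effect has full support, so some households operate in every part of the shock distribution.

\section{Preliminary model}\label{sec:prelim}

\subsection{Model setup}

\subsubsection{Attention and choice}
A household is eligible in months $t=1,\dots,T$, with $T\ge3$. Its participation status is $D_t$, and $D_0=0$. In the full model of \citet{WA}, it is attentive for sure if $D_{t-1}=1$, and with probability $a_t=G(X_t\gamma+\sigma_1Q)$ otherwise. An attentive household participates when
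\[
V_t=X_t\beta+S_t\alpha+\sigma_2Q>\xi_t .
\]
Here $S_t$ indicates a sign-up or a recertification, and $\alpha\le0$ is the associated hassle. The random effect $Q\sim F$, the covariate history, the attention draws and the taste shocks $\xi_t\sim H$ are mutually independent. Throughout, $H$ is continuous and strictly increasing and has a finite mean.

Utility is measured in dollars, and total WTP is $\sum_tE[(V_t-\xi_t)D_t]$. An attentive month with index $V$ yields expected surplus
\begin{equation}\label{eq:psi}
\psi(V)=E(V-\xi)^+=\int_{-\infty}^VH(y)\,dy .
\end{equation}
Each month of participation costs the government $\kappa>0$. The MVPF of a policy is its effect on total WTP divided by its effect on government cost.

\subsubsection{Messages}
A \textit{nudge} goes to previous participants. It raises their choice probability from $c=H(V)$ to $c+(1-c)x(c)$, where $x(c)\in(0,1]$ is the fraction of exits that it prevents. As in \citet{WA}, it moves the threshold for $\xi_t$ and leaves utility unchanged. The nudged month therefore loses expected surplus
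\begin{equation}\label{eq:ell}
\ell(V)=\int_V^\infty\big[c+(1-c)x(c)-H(y)\big]^+dy .
\end{equation}
CNM is the nudge that raises $c$ to $\min\{c+\delta,1\}$, so that $x(c)=\min\{1,\delta/(1-c)\}$. We assume $0<\delta\le1/4$. Wang and Ahn use values from $0.01$ to $0.10$.

A \textit{reminder} makes a previous nonparticipant attentive in the current month. A \textit{reminder rule} $\varphi$ gives the probability of selecting a previous nonparticipant for a reminder, as a function of the date and the participation history. We exclude rules that never select anyone. For $L\ge2$, an \textit{$L$-month rule} depends only on the date and the last $L$ statuses. The \textit{$L$-month tenure rule} selects a household in month $t$ if and only if
\[
D_{t-L}=\dots=D_{t-2}=1,\qquad D_{t-1}=0 .
\]
The case $L=2$ is ABM with an attention floor of 100\%. We use the subscript $C$ for the nudge, $\varphi$ for a general rule and $L$ for the tenure rule.

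\begin{assumption}\label{as}\leavevmode
\begin{enumerate}
\item[(a)] Each household's type $(a,V)\in(0,1)\times\mathbb R$ is constant over time. Types have an arbitrary joint distribution with $E|V|<\infty$.
\item[(b)] There is no hassle cost: $\alpha=0$.
\item[(c)] Messages are free and rollouts are small. Each selected household-month receives its message independently with probability $\eta$, and policy effects are derivatives at $\eta=0$.
\end{enumerate}
\end{assumption}

A \textit{population} consists of $H$ and a distribution of types.\footnote{Wang and Ahn also report WTP net of the choice intercept. Under (c), this subtracts the same constant from every MVPF. It changes ratios but not rankings.}

\subsection{Policy effects}
Fix a type. Write $c=H(V)$ for its choice probability, $e=1-c$ for its exit probability and $s=ac$ for its entry probability. Put $\lambda=c-s$, $m_0=0$, and
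\begin{equation}\label{eq:M}
m_n=\sum_{j=0}^{n-1}\lambda^j,\qquad
M_n=\sum_{i=1}^{n-1}m_im_{n-i}=\sum_{j=0}^{n-2}(j+1)(n-1-j)\lambda^j .
\end{equation}
Baseline takeup is $p_t=sm_t$, and $M_T/T\to(s+e)^{-2}$ as $T\to\infty$. Let $P$, $N$ and $W$ be the effects of a policy on this type's months of participation, months of attention and WTP. Then $\kappa\,\MV=E[W]/E[P]$, where the expectations are over types.

\begin{lemma}\label{lem:effects}
Under Assumption~\ref{as}, a nudge has
\[
P_C=sex\,M_T,\qquad N_C=(1-a)sex\,M_{T-1},\qquad W_C=\psi N_C-\ell\sum_{t<T}p_t .
\]
If $\rho_t$ is the baseline probability that rule $\varphi$ selects the type in month $t$, then
\[
N_\varphi=(1-a)\sum_{t=1}^T\rho_tm_{T-t+1},\qquad P_\varphi=cN_\varphi,\qquad W_\varphi=\psi N_\varphi .
\]
For the tenure rule with $L<T$, $N_L=(1-a)se\,c^{L-2}M_{T-L+1}$.
\end{lemma}

The proof is in Appendix~\ref{app:prelim}. The lemma gives $W_C/P_C<\psi<W_\varphi/P_\varphi$. It also gives $N_C=xN_2$, and hence $W_C\le W_2$. Two conclusions follow.

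\begin{proposition}\label{prop:within}
Under Assumption~\ref{as}:
\begin{enumerate}
\item[(a)] with a single type, every reminder rule has a higher MVPF than every nudge;
\item[(b)] in any population, if $E[P_C]\ge E[P_2]$, then $\MV_C\le\MV_2$.
\end{enumerate}
\end{proposition}

Part (b) says that a nudge cannot beat ABM on both takeup and MVPF, which supports the trade-off that Wang and Ahn emphasize. It can, however, win on MVPF alone.

\begin{example}\label{ex:two}
Let $H=\Phi$, the standard normal distribution, let $\delta=0.01$, and let $T\to\infty$. There are two types, both with $s=0.04$. A share $5/12$ has $e=0.01$, and the rest has $e=0.10$. Takeup is 50\%, entry is 4\% and continuation is 96\%, close to the rates in Wang and Ahn's sample. Lemma~\ref{lem:effects} gives the following values, with WTP in standard deviations of $\xi$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
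&\multicolumn{3}{c}{WTP per added month}&Share of added months\\
\cmidrule(lr){2-4}
&$e=0.01$&$e=0.10$&Population&from the type $e=0.01$\\
\midrule
ABM&2.35&1.48&1.81&38\%\\
CNM&2.22&1.27&2.07&85\%\\
\bottomrule
\end{tabular}
\end{center}
ABM wins within each type and loses in the population.
\end{example}

\begin{example}
Normal heterogeneity does not restore the ranking. Fix $T$ and a common $a$, and let $H=\Phi$ and $V\sim N(0,\sigma^2)$. As $\delta\to0$ we have $ex/\delta\to1$ and $\ell/\delta\to0$, with $\ell/\delta\le1+|V|$. Since $1\le M_{T-1}\le M_T\le T^3$, the limit of $\kappa\MV_C$ is at least $(1-a)E[c\psi]/T^3$. This diverges as $\sigma\to\infty$. In contrast, $N_2\le T^3ce$, so $\kappa\MV_2$ converges to the finite number $\int\psi N_2\,dV/\int cN_2\,dV$.
\end{example}

\section{Policy comparison}\label{sec:policy}

We first bound the nudge's advantage over a tenure rule. We then construct populations that defeat all $L$-month rules at once and show that the two bounds meet. The proofs are in Appendix~\ref{app:policy}.

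\subsection{A guarantee for tenure rules}
By Lemma~\ref{lem:effects}, the attention that the tenure rule creates for a type, relative to the attention that the nudge creates, converges to
\[
f(c)=c^{L-2}/x(c).
\]
The tenure rule is at a disadvantage when $f$ is larger for low types than for high types. The relevant measure of this distortion is
\[
\Gamma_L=\sup_{0<c'\le c<1}\frac{c'f(c')}{f(c)} .
\]
The factor $c'$ reflects the reminder's advantage within a household. Taking $c'=c\to1$ shows that $\Gamma_L\ge1$.

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{as}, for every nudge, every population and $2\le L<T$,
\[
\MV_C\le\theta_{L,T}\,\Gamma_L\,\MV_L,\qquad
\theta_{L,T}=\frac{T(T-1)}{(T-L+2)(T-L+1)} .
\]
\end{proposition}

The horizon factor $\theta_{L,T}$ equals one for ABM and tends to one for each fixed $L$.

\subsection{A lower bound for all reminder rules}
Define the nudge's long-run advantage in a population as
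\[
r_L=\liminf_{T\to\infty}\frac{\MV_C}{\sup_\varphi\MV_\varphi},
\]
where the supremum is over $L$-month rules. The rule may thus be tailored to the population and the horizon. Let $R_L$ be the supremum of $r_L$ over populations. Proposition~\ref{prop:upper} gives $R_L\le\Gamma_L$.

For the converse, take a high type with choice probability $c$ and a low type with $c'<c$. Primes mark the low type's quantities. We choose their attention probabilities so that
\begin{equation}\label{eq:balance}
s'e'=se .
\end{equation}
An entry and an exit then cancel in the likelihood ratio between the types. Apart from the first status on record, only continuations count as evidence for the high type. A nonparticipant's $L$-month record contains at most $L-2$ of them. This limits every rule at once.

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{as}, fix a nudge, $H$, $L\ge2$, $0<c'<c<1$ and $\pi\in(0,1)$. Put $g=c'f(c')/f(c)$. The supremum of $r_L$ over two-type populations with shock distribution $H$ is at least
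\begin{equation}\label{eq:lower}
\Big[\pi\Big(\psi-\frac{\ell}{x}\Big)-(1-\pi)\frac{\ell'}{x'}\Big]\Big/
\Big[\frac{\pi\psi}{\pi c+(1-\pi)g}+\frac{\psi'}{c'}\Big],
\end{equation}
provided that the first bracket is positive.
\end{lemma}

Here $\pi$ is the high type's share of the months added by the nudge. If the high type's surplus $\psi$ dominates the other terms and $\pi$ is small, (\ref{eq:lower}) is close to $g$.\footnote{A two-type population is a case of the full model with a two-point $Q$, for any continuous, strictly increasing $G$. At a fixed horizon, adding small normal noise to $Q$ gives it full support and changes the ratio arbitrarily little, because $\sup_\varphi\MV_\varphi$ is a maximum over finitely many pairs of a date and a record.}

\subsection{The value of participation records}
Combining the two bounds gives our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, let the nudge be CNM with $\delta\le1/4$.
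\begin{enumerate}
\item[(a)] In every population and at every horizon, $\MV_C\le\MV_2/(4\delta)$. For each fixed $H$, including $\Phi$, no smaller constant works for all type distributions and horizons.
\item[(b)] If $2\le L\le1/(2\delta)$, then $R_L=\Gamma_L=g_L$, where $g_L$ is given by (\ref{eq:g}).
\item[(c)] If $L\ge1/\delta$, then $\limsup_{T\to\infty}\MV_C/\MV_L\le1$ in every population.
\item[(d)] If $2\le L\le1/\delta-4/\sqrt\delta$, then $R_L>1$.
\end{enumerate}
\end{theorem}

Part (b) says that the tenure rule is minimax. Randomization, dependence on the date and knowledge of the population do not improve its worst case. For $\delta=0.01$, the best attainable ratios are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Months of records, $L$&2 (ABM)&3&6&12&24&48\\
\midrule
Worst-case ratio, $R_L$&25.00&14.96&6.97&3.54&1.95&1.23\\
\bottomrule
\end{tabular}
\end{center}
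By parts (c) and (d), the shortest record that guarantees the ranking has length $1/\delta+O(\delta^{-1/2})$. The intuition is that CNM prevents every exit of a household whose mean spell exceeds $1/\delta$ months. To favor the same households, a reminder rule must recognize spells of about that length.

When eligibility is short, the horizon itself limits the record. Unrestricted use of the history then improves on a tenure rule by at most a constant factor.

\begin{proposition}\label{prop:finite}
Under Assumption~\ref{as}, let the nudge be CNM and let $3\le T\le1/(2\delta)-1$. There is a population in which $\MV_C\ge\MV_\varphi/(16\delta T)$ for every reminder rule $\varphi$. The tenure rule with $L=\lceil T/3\rceil+1$ satisfies $\MV_C\le7\,\MV_L/(\delta T)$ in every population.
\end{proposition}

\subsection{Model extensions}

\subsubsection{Nudges that shift the index}
A nudge may instead lead participants to act as if $V$ were $V+\Delta$, so that
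\[
x(c)=\frac{H(V+\Delta)-H(V)}{1-H(V)}.
\]
The two usual choices of $H$ then give opposite answers.

\begin{proposition}\label{prop:index}
Under Assumption~\ref{as}, let the nudge shift the index by $\Delta>0$.
\begin{enumerate}
\item[(a)] If $H$ is logistic, then $\MV_C\le\MV_2$ for every type distribution and horizon.
\item[(b)] If $H$ is normal, then for every $L\ge2$ there is a two-type population with $r_L>1$.
\end{enumerate}
\end{proposition}

In this setting, a logit specification decides the ranking before any data are used. Under a probit specification, no finite record guarantees it.

\subsubsection{Sign-up costs}
With a sign-up cost, retention is valuable even for an attentive household, because it avoids a new application. A reminder cannot provide this saving. The guarantee survives whenever the reminder's WTP per added month is at least the sign-up cost.

\begin{proposition}\label{prop:hassle}
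Maintain Assumption~\ref{as}(a) and (c). Let the index be $V+\alpha$ at sign-up and $V$ at continuation, with a common $\alpha\le0$ and no recertification. For CNM and $L\ge1+1/\delta$, the limits of the MVPFs as $T\to\infty$ satisfy
\[
\MV_C\le\max\{\MV_L,\ |\alpha|/\kappa\}
\]
in every population.
\end{proposition}

At the values used by Wang and Ahn, $|\alpha|/\kappa=67.16/37.42\approx1.8$.

\section{Full model}\label{sec:full}

Worst-case bounds would matter less if data revealed the ranking. We now drop Assumption~\ref{as} and allow time-varying covariates, hassle costs and recertification. Both messages run at full scale, as in \citet[Section 6]{WA}. ABM raises the attention probability of each recently exited household to at least $\nu<1$. CNM reaches every previous participant. Each MVPF is measured against the baseline and may include a fixed implementation cost.

Bounded covariates reveal little about the dollar distance between two groups of households with very different random effects. Our construction changes this distance by lengthening a nearly flat piece of $H$. Depending on its location, the piece raises either the surplus of the high types that CNM retains or the loss of the low types that it nudges.

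Because $F$ has full support, some households have indices on the altered piece, and their behavior changes. We choose $G$ and $H$ so that their contribution to every $T$-period probability is a polynomial in six local parameters. Adjusting finitely many masses elsewhere then cancels the change exactly, for all covariate histories at once.

\begin{theorem}\label{thm:id}
Fix $T\ge3$, $\delta\in(0,1/4]$, $\nu\in(0,1)$, coefficients $\alpha\le0$, $\beta$ and $\gamma$, and a distribution of covariate and recertification histories with bounded support. Set $\sigma_1=\sigma_2=1$. There is a family $(G_K,H_K,F_K)_{K\in\mathbb R}$ of distributions with finite means and everywhere positive densities, with $G_K$ and $H_K$ smooth, such that:
\begin{enumerate}
\item[(a)] the joint distribution of the $T$-period attention and participation paths, given the covariates, does not depend on $K$, whether under the baseline, ABM or CNM;
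\item[(b)] the MVPF of ABM is positive and does not depend on $K$;
\item[(c)] the MVPF of CNM takes every real value as $K$ varies.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:full}. Every member of the family satisfies Assumption 3.1 of \citet{WA}. A researcher could know the coefficients, observe attention directly and run both experiments, and still have no bound on the MVPF of CNM. The distributions in the family are far from normal. The theorem therefore rules out a general semiparametric identification result for the ranking; it does not say that the Gaussian specification is unidentified.

\section{Conclusion}\label{sec:concl}

Exit reminders select well within households and can select badly across them. For small rollouts with time-invariant types and no hassle or messaging costs, CNM can beat a fully effective ABM by a factor approaching $1/(4\delta)$. Targeting on tenure is the minimax remedy for records of up to $1/(2\delta)$ months, and about $1/\delta$ months are needed to guarantee the ranking in the long run. In the full model with bounded covariates, the assumptions that identify the coefficients do not identify the ranking.

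Two questions remain open. We have bounded $R_L$ but not computed it for $1/(2\delta)<L<1/\delta$. Our guarantees also do not cover periodic recertification or time-varying covariates, both of which are present in WIC.

\appendix

\section{Mathematical appendix for the preliminary model}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:effects}]
Given the type, $p_t=s+\lambda p_{t-1}$ and $p_0=0$, so $p_t=sm_t$. Expected outcomes are polynomials in $\eta$. Their derivatives at zero are sums, over dates, of the effect of one message at that date. A unit increase in $p_t$ raises $p_{t+j}$ by $\lambda^j$ and raises attention in month $t+j+1$ by $(1-a)\lambda^j$. It therefore adds $m_{T-t+1}$ months of participation and $(1-a)m_{T-t}$ months of attention. An attentive month without a nudge yields participation $c$ and surplus $\psi$.

A nudge in month $t\ge2$ raises $p_t$ by $p_{t-1}ex$ and loses surplus $p_{t-1}\ell$. Summing over $t$ gives the first display. A reminder in month $t$ adds attention $(1-a)\rho_t$ at once and raises $p_t$ by $\lambda\rho_t$. Its total effect on attention is
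\[
(1-a)\rho_t(1+\lambda m_{T-t})=(1-a)\rho_tm_{T-t+1}.
\]
For the tenure rule, $\rho_t=p_{t-L}c^{L-2}e$ when $t>L$, and $\rho_t=0$ otherwise.
\end{proof}

\section{Mathematical appendix for the policy comparison}\label{app:policy}

We use one property of (\ref{eq:M}). For $2\le k\le n$, the ratio $M_k/M_n$ is a weighted average of the numbers $(k-1-j)^+/(n-1-j)$, which are nonincreasing in $j$. Raising $\lambda$ tilts the weights toward larger $j$. The ratio thus lies between its values at $\lambda=1$ and $\lambda=0$:
\begin{equation}\label{eq:Mratio}
\frac{k^3-k}{n^3-n}\le\frac{M_k}{M_n}\le\frac{k-1}{n-1}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:upper}}
Let $\Et$ denote expectation over types reweighted by $N_C$. Since $W_C\le\psi N_C$ and $P_C\ge N_C$, we have $\kappa\MV_C\le\Et[\psi]$. Next, $N_L=N_Cf(c)b$, where $b=M_{T-L+1}/M_{T-1}$. By (\ref{eq:Mratio}), $b$ varies across types by at most the factor $\theta_{L,T}$. Hence
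\[
\kappa\MV_L=\frac{\Et[\psi fb]}{\Et[cfb]}\ge\frac{\Et[\psi f]}{\theta_{L,T}\Et[cf]} .
\]
It remains to show that $\Et[\psi]\Et[cf]\le\Gamma_L\Et[\psi f]$. The surplus $\psi$ is a nonnegative increasing function of $c$, so it is a mixture of indicators of sets $U=\{c>u\}$. By linearity it suffices to treat $\psi=\one_U$. Integrating $c'f(c')\le\Gamma_Lf(c)$ over $c\in U$ and $c'\notin U$ gives
\[
\Et[\one_U]\,\Et[cf\one_{U^c}]\le\Gamma_L\,\Et[\one_{U^c}]\,\Et[f\one_U].
\]
Since $c\le1\le\Gamma_L$, we also have $\Et[\one_U]\Et[cf\one_U]\le\Gamma_L\Et[\one_U]\Et[f\one_U]$. Adding the two inequalities completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:lower}}
Put $\omega=e/e'<1$. Give the types entry probabilities $s$ and $s'=\omega s$, so that (\ref{eq:balance}) holds. Take $s$ small enough that $a,a'<1$ and $\lambda'\le\lambda$. Since $m_n=(1-\lambda^n)/(s+e)$ and $(s+e)/(s'+e')\ge\omega$,
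\begin{equation}\label{eq:mp}
\omega m_n\le m_n'\le m_n,\qquad \omega^2p_n\le p_n'\le p_n .
\end{equation}

Consider an $L$-month record that ends in nonparticipation. If it would extend to month $0$ or earlier, start it at $D_0=0$. The likelihood ratio of the low type to the high type is $\omega$ for an entry, $1/\omega$ for an exit, $c'/c$ for a continuation, and at least one for remaining out. The record has at most $L-2$ continuations.

If the record starts with $0$, it has equally many entries and exits. By (\ref{eq:mp}), its likelihood ratio is at least $(c'/c)^{L-2}$. If it starts with $1$, it has one extra exit, and its likelihood ratio is at least $\omega^2\omega^{-1}(c'/c)^{L-2}$. Every $L$-month rule therefore has $\rho_t'\ge\omega(c'/c)^{L-2}\rho_t$ at every date. With (\ref{eq:mp}) and Lemma~\ref{lem:effects}, this gives
\begin{equation}\label{eq:chi}
\frac{N_\varphi'/P_C'}{N_\varphi/P_C}\ \ge\ \chi:=\frac{1-a'}{1-a}\,\omega^2\Big(\frac{c'}c\Big)^{L-2}\frac{P_C}{P_C'} .
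\end{equation}

Let $\pi_T$ be the high type's share of $E[P_C]$, and let $\chi_\varphi$ be the left side of (\ref{eq:chi}). Then
\begin{equation}\label{eq:phibound}
\kappa\MV_\varphi=\frac{\pi_T\psi+(1-\pi_T)\chi_\varphi\psi'}{\pi_Tc+(1-\pi_T)\chi_\varphi c'}
\le\frac{\pi_T\psi}{\pi_Tc+(1-\pi_T)\chi c'}+\frac{\psi'}{c'} .
\end{equation}
Writing $d=\sum_{t<T}p_t/P_C$ and dropping the low type's gain, we also have
\begin{equation}\label{eq:Cbound}
\kappa\MV_C\ge\pi_T\Big(\psi\frac{N_C}{P_C}-\ell d\Big)-(1-\pi_T)\ell'd' .
\end{equation}
Choose the masses of the two types so that $\pi_T\to\pi$. Let $T\to\infty$ and then $s\to0$. In this limit $N_C/P_C\to1$, $d\to1/x$, $d'\to1/x'$ and $P_C/P_C'\to x/(\omega^2x')$. Hence $\chi c'\to g$. Dividing (\ref{eq:Cbound}) by the bound in (\ref{eq:phibound}), which does not depend on $\varphi$, yields (\ref{eq:lower}).\qed

\subsection{Proof of Theorem~\ref{thm:main}}

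\textit{Step 1: computing $\Gamma_L$.} For CNM, $f(c)=c^{L-2}\max\{1,(1-c)/\delta\}$. If $L\ge1/\delta$, then $cf(c)$ is increasing. Thus $c'f(c')\le cf(c)\le f(c)$ for $c'\le c$, and $\Gamma_L=1$. With Proposition~\ref{prop:upper}, this proves (c).

If $L<1/\delta$, then $cf(c)$ increases up to $1-1/L$, decreases up to $1-\delta$, and increases thereafter. A pair $c'\le c$ with $c'f(c')>f(c)$ must have $c>1-1/L$ and $c'<1-\delta$. On these ranges, $c'f(c')$ is largest at $c'=1-1/L$ and $f(c)$ is smallest at $c=1-\delta$. The ratio at that pair is $g_L$, so $\Gamma_L=\max\{1,g_L\}$.

The number $g_L$ decreases in $\delta$ on $(0,1/L)$. For $\delta\le1/(2L)$, Bernoulli's inequality therefore gives
\begin{equation}\label{eq:g1}
g_L\ge2\Big(1-\frac1L\Big)\Big(1-\frac1{2L-1}\Big)^{L-2}\ge\frac{2L^2-2}{2L^2-L}\ge1 ,
\end{equation}
and $g_L>1$ unless $L=2$ and $\delta=1/4$. Since $g_2=1/(4\delta)$, the upper bounds in (a) and (b) follow.

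\textit{Step 2: sharpness in (a).} Fix $H$, $L=2$ and $c'=1/2$ in Lemma~\ref{lem:lower}, and let $c\to1$. Then $\psi\to\infty$ and $\ell\to0$, and eventually $x=1$ and $g=1/(4\delta)$. Expression (\ref{eq:lower}) tends to $\pi+(1-\pi)/(4\delta)$. Now let $\pi\to0$.

\textit{Step 3: stretching the shock distribution.} Set $c=1-\delta$ and take $c'<u_1<u_2<c$. Let $J$ be smooth and nondecreasing, equal to $0$ below $u_1$ and to $1$ above $u_2$. For $K>0$, define
\[
H^{-1}(u)=\Phi^{-1}(u)+KJ(u).
\]
As $K\to\infty$, $\psi=\int_0^cu\,dH^{-1}(u)=K\bar u+O(1)$ for some $\bar u\in[u_1,u_2]$. Both $\psi'$ and $\ell$ are constant in $K$. Finally,
\[
\ell'=\int_{c'}^{c'+\delta}\big[H^{-1}(u)-H^{-1}(c')\big]du,\qquad x'=\delta/e'.
\]
Thus $\ell'/x'\le K\zeta+O(1)$, where we may always take $\zeta=e'$, and may take $\zeta=0$ if $c'+\delta\le u_1$. Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:stretch}
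R_L\ge\Big(1-\frac{(1-\pi)\zeta}{\pi\bar u}\Big)\big(\pi c+(1-\pi)g\big)
\end{equation}
whenever the first factor is positive.

\textit{Step 4: the lower bound in (b).} If $L\le1/(2\delta)$, every $c'<1-1/L$ satisfies $c'+\delta<c$. Take $u_1=c'+\delta$ and $\zeta=0$. Letting $\pi\to0$ and $c'\uparrow1-1/L$ gives $R_L\ge g_L$.

\textit{Step 5: part (d).} The hypothesis forces $\delta<1/16$. If $L\le1/(2\delta)$, apply (b) and (\ref{eq:g1}). Otherwise put $c'=1-1/L$ and $z=\delta+1/L<3\delta$. In (\ref{eq:stretch}), take $\pi=1/2$ and $\zeta=1/L$, and let $u_1\uparrow c$. This gives
\[
R_L\ge(1-z)(1+g_L/c)/2 ,
\]
which exceeds one if $g_L/c>(1+z)/(1-z)$. That condition holds because $1-L\delta\ge4\sqrt\delta$ and
\[
\log\frac{g_L}c=\int_\delta^{1/L}\frac{1-Ly}{y(1-y)}\,dy\ \ge\ \frac{(1-L\delta)^2}2\ \ge\ 8\delta\ >\ \frac{2z}{1-z}\ \ge\ \log\frac{1+z}{1-z}.
\]
This completes the proof.\qed

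\subsection{Proof of Proposition~\ref{prop:finite}}
Use the two types from the proof of Lemma~\ref{lem:lower}. A complete history starts at $D_0=0$, so every rule has $\rho_t'\ge(c'/c)^{t-1}\rho_t$. Moreover, $m'_{T-t+1}\ge(\lambda'/\lambda)^{T-t}m_{T-t+1}$, and (\ref{eq:balance}) gives $P_C/P_C'\ge x/x'$. Thus (\ref{eq:phibound}) holds for all rules, with a value of $\chi$ that tends to $(c'/c)^{T-1}x/x'$ as $s\to0$. By (\ref{eq:Mratio}), $N_C/P_C\ge(1-a)(T-2)/(T+1)$.

Choose $c$, $c'$ and $H$ as in Steps 3 and 4 above, with $T+1$ in place of $L$. In (\ref{eq:phibound}) and (\ref{eq:Cbound}), take the limits $K\to\infty$, $\pi_T\to0$, $s\to0$ and $c'\uparrow T/(T+1)$, in that order. The resulting lower bound on $\MV_C/\sup_\varphi\MV_\varphi$ is
\[
\frac{T-2}{T+1}\,g_{T+1}>\frac{T-2}{3(T+1)^2\delta}\ge\frac1{16\delta T}.
\]
The first inequality is strict, so some population attains the stated bound.

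For $L=\lceil T/3\rceil+1$ we have $L<T$ and $\theta_{L,T}\le9/4$. Since $(1-1/L)^{L-1}\le1/2\le(1-\delta)^{L-2}$, we also have $g_L\le1/(L\delta)\le3/(T\delta)$. Proposition~\ref{prop:upper} gives the upper bound.\qed

\subsection{Proof of Proposition~\ref{prop:index}}
Standardize $H$, rescaling $\Delta$ accordingly. In the logistic case, $x(c)=kc/(1+kc)$ with $k=\exp(\Delta)-1$. For $L=2$, the function $cf(c)=c+1/k$ is increasing, so $\Gamma_2=1$. Proposition~\ref{prop:upper} gives (a).

In the normal case, $1-x(c)=\Phi(-V-\Delta)/\Phi(-V)$. As $V\to\infty$, this ratio tends to zero, while $(1-x)/e=\Phi(-V-\Delta)/\Phi(-V)^2\to\infty$. We can therefore fix $c'$ with
\[
x(c')<1-(L-1)e'\le(c')^{L-1}.
\]
Let $c\to1$ in Lemma~\ref{lem:lower}. Then $\psi\to\infty$, $\ell/x\le\Delta$ and $g\to(c')^{L-1}/x(c')>1$. The limit of (\ref{eq:lower}) exceeds one.\qed

\subsection{Proof of Proposition~\ref{prop:hassle}}
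Now write $c_1=H(V)$, $c_0=H(V+\alpha)$, $e=1-c_1$, $s=ac_0$, $\psi_1=\psi(V)$ and $\psi_0=\psi(V+\alpha)$. The argument of Lemma~\ref{lem:effects}, with $\lambda=c_1-s$, gives
\[
P_C/T\to w:=\frac{se\,x(c_1)}{(s+e)^2},\qquad P_L/T\to w(1-a)c_0f(c_1).
\]
An added month of participation raises the next month's expected surplus by $\psi_1-a\psi_0$. Since $\psi_1-\psi_0\le|\alpha|$, the nudge's limiting WTP per added month is at most $(1-a)\psi_1+a|\alpha|$.

A reminder that changes attention yields $\psi_0$ at once and adds $c_0/(s+e)$ months of participation in the limit. Its WTP per added month is therefore
\[
(s+e)\psi_0/c_0+\psi_1-a\psi_0=\psi_1+e\psi_0/c_0\ge\psi_1 .
\]
All effects divided by $T$ are bounded by a constant times $1+\psi_1+\ell$, so limits pass through the expectations.

Let $\Et$ reweight types by $w(1-a)$, and put $\bar a=E[wa]/E[w]$. Then
\[
\kappa\MV_C\le(1-\bar a)\Et[\psi_1]+\bar a|\alpha|,\qquad
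\kappa\MV_L\ge\frac{\Et[c_0f(c_1)\psi_1]}{\Et[c_0f(c_1)]}.
\]
For $L\ge1+1/\delta$, the function $f$ is nondecreasing. Both $c_0f(c_1)$ and $\psi_1$ then increase with $V$, so their covariance is nonnegative. Hence $\kappa\MV_L\ge\Et[\psi_1]$, and the result follows.\qed

\section{Mathematical appendix for the full model}\label{app:full}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
\textit{Step 1: blocks.} Choose $\tau\ge1$ so that $|X_t\gamma|$, $|X_t\beta|$ and $|X_t\beta+\alpha|$ are at most $\tau-1$. Let $\widetilde G$ and $\widetilde H$ be strictly increasing, continuous, piecewise linear distribution functions, with common knots at least $10\tau$ apart. Let $G$ and $H$ be their convolutions with a fixed smooth symmetric density supported on $[-1,1]$.

Call $q$ a \textit{center} if it is a knot or lies at least $3\tau$ from every knot. Its \textit{block} is the uniform distribution on $[q-2\tau,q+2\tau]$. Every real number is within $3\tau/2$ of a center. Let $z(q)\in[0,1]^6$ list the values, left slopes and right slopes of $\widetilde G$ and $\widetilde H$ at $q$.

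A household with $Q$ in the block of $q$ has indices $q+y$ with $|y|\le3\tau-1$. For such $y$, both $G(q+y)$ and $H(q+y)$ are linear in $z(q)$, with coefficients that depend only on $y$. Thus all path probabilities for the block depend on $q$ only through $z(q)$.

Call a center \textit{regular} if $\widetilde G>\nu$ and $\widetilde H<1-\delta$ on $[q-3\tau,q+3\tau]$. In its block, neither the attention floor nor the cap on the nudge binds. Each path probability, averaged over the block, is then a polynomial of degree at most $2T$ in $z(q)$. The coefficients depend only on the path, the covariate history and the policy.

\textit{Step 2: layout.} From left to right, place a knot $q_0$, two linear pieces $I_-$ and $I_+$, knots $q_1,\dots,q_n$, and a knot $q_*$. Other knots may lie between them. We require the following.
\begin{enumerate}
\item[(i)] On $[q_0-3\tau,q_0+3\tau]$, $\widetilde G<\nu$ and $\frac14<\widetilde H<\frac14+\frac\delta4$.
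\item[(ii)] $\widetilde H$ rises from $\frac14+\frac\delta2$ to $\frac14+\frac{3\delta}4$ on $I_-$, and from $\frac14+\frac{3\delta}2$ to $\frac14+\frac{7\delta}4$ on $I_+$.
\item[(iii)] Every center from the left end of $I_-$ to $q_*$ is regular.
\item[(iv)] There are polynomials $\Lambda_j$ such that $\Pi(z)=\sum_{j=1}^n\Lambda_j(z)\Pi(z(q_j))$ for every polynomial $\Pi$ of degree at most $2T$ on $\mathbb R^6$.
\end{enumerate}
Conditions (ii) and (iii) are compatible because $\frac14+\frac{7\delta}4<\frac34\le1-\delta$. For (iv), let $n$ be the dimension of the polynomial space. The interpolation determinant is a nonzero polynomial in $(z(q_1),\dots,z(q_n))$. It is therefore nonzero somewhere in any nonempty open set. We use an open set in which both values increase with $j$ within the permitted range and all slopes are small and positive. Extra knots on either side of each $q_j$ realize these values and slopes.

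In the tails, take equally spaced knots with values that approach $0$ and $1$ geometrically. Then $G$ and $H$ have finite means.

\textit{Step 3: the family, and part (a).} For $K<0$, lengthen $I_-$ by $|K|$. For $K>0$, lengthen $I_+$ by $K$. Keep the values of $\widetilde G$ and $\widetilde H$ at the ends of the piece, and translate everything to its right by $|K|$. Smoothing gives $G_K$ and $H_K$. This changes $z(q)$ only at centers in the closed pieces $I_\pm$, and those centers remain regular.

Let $\mu_K$ put mass $1/6$ on each of the four end knots of $I_\pm$, and spread mass $1/6$ uniformly over the interior centers of each piece. Let $\mu$ be a probability measure with a finite mean whose support is the set of all other centers. It moves with the translation, as do $q_1,\dots,q_n$ and $q_*$. Fix $B>\max_j\max_{z\in[0,1]^6}|\Lambda_j(z)|$, and write $[q]$ for a unit mass at $q$. Define $F_K$ as the mixture of blocks with mixing measure proportional to
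\begin{equation}\label{eq:mix}
[q_0]+\varepsilon[q_*]+\varepsilon'\Big\{\mu+\mu_K+\sum_{j=1}^n\Big(B-\int\Lambda_j(z(q))\,d\mu_K(q)\Big)[q_j]\Big\},
\end{equation}
where $\varepsilon,\varepsilon'>0$ are chosen in Step 5. All weights are positive, and $F_K$ has a finite mean and an everywhere positive density.

By (iv), the last two terms in braces integrate any polynomial $\Pi(z(q))$ of degree at most $2T$ to $B\sum_j\Pi(z(q_j))$. This does not depend on $K$. The remaining terms have fixed weights and fixed values of $z$. Hence the total mass and all path probabilities are constant in $K$, which proves (a).

\textit{Step 4: part (b).} Let $\underline q$ be the left end of $I_-$. By (iii), ABM affects only households with $Q<\underline q-2\tau$. The restriction of $F_K$ to that half-line does not depend on $K$. These households have indices below $\underline q-1$, where $G_K$, $H_K$ and $\psi$ do not depend on $K$ either. So the MVPF of ABM is constant.

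To determine signs, run a policy and the baseline on the same shocks. Since $\alpha\le0$, induction on $t$ shows that either message weakly raises attention, the index $V_t$ and participation in every month. ABM therefore also weakly raises realized surplus. By (i) and $T\ge3$, its effects are strictly positive for the block of $q_0$. This proves (b).

\textit{Step 5: part (c).} Fix $Q$ and the covariates. Let $V_t^1$ and $V_t^0$ be the indices of a previous participant and a previous nonparticipant. Let $p_t^C$ be takeup under CNM, and put $\Delta p_t=p_t^C-p_t$. Then $\Delta p_t\ge0$ and $\Delta p_2>0$. The effect of CNM on WTP is
\begin{equation}\label{eq:gain}
\sum_{t=2}^T\Big\{\Delta p_{t-1}\big[\psi(V_t^1)-a_t\psi(V_t^0)\big]-p_{t-1}^C\,\ell(V_t^1)\Big\}.
\end{equation}

Consider a block whose center is outside $I_\pm$. The probabilities in (\ref{eq:gain}) do not depend on $K$. If the block is to the right of the lengthened piece, $\ell$ is unchanged. By (\ref{eq:psi}), $\psi$ rises by $\bar u|K|+O(1)$, where $\bar u>0$ is the mean of $\widetilde H$ on the piece. If the block is to the left, $\psi$ is unchanged. By (\ref{eq:ell}), $\ell$ rises by $O(1)$ plus $|K|$ times the mean of $[\min\{H(V)+\delta,1\}-\widetilde H]^+$ on the piece. The $O(1)$ terms come from smoothing near the two end knots and are uniformly bounded.

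For the block of $q_0$, conditions (i) and (ii) make this last mean at least $\delta/4$ on $I_-$ and zero on $I_+$. Averaging (\ref{eq:gain}) over the block and the covariates thus gives, for some constants $b_0,b_-,b_+>0$,
\[
\begin{array}{lcc}
&K\to-\infty&K\to+\infty\\
\text{block of }q_0:&-b_0|K|+O(1)&O(1)\\
\text{block of }q_*:&b_-|K|+O(1)&b_+K+O(1).
\end{array}
\]
The constants $b_\pm$ are positive because $(1-a_3)\Delta p_2>0$.

In blocks centered in $I_\pm$ or at $q_1,\dots,q_n$, both $\psi$ and $\ell$ are at most $|K|+O(1)$. Since $\mu$ and $H_0$ have finite means, the braces in (\ref{eq:mix}) contribute at most $B'(1+|K|)$ in absolute value. The constant $B'$ does not depend on $K$, $\varepsilon$ or $\varepsilon'$.

Choose $\varepsilon$ so that $\varepsilon b_-<b_0/2$, and then $\varepsilon'$ so that $\varepsilon'B'<\min\{b_0/2,\varepsilon b_+\}$. The total effect of CNM on WTP tends to $-\infty$ as $K\to-\infty$ and to $+\infty$ as $K\to+\infty$. It is continuous in $K$ by dominated convergence. The effect on government cost is positive and, by (a), constant. The intermediate value theorem gives (c).
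\end{proof}

\end{document}
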